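# ITERATED DATA FILTERING WITHOUT COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A filtered corpus can supply the positive examples for training the next data filter. Generative models that are refit to their own output degrade polynomially in the number of generations, and we ask whether filters do the same. We work in a model where the target data has features of norm at most $R$ and is separated from the rest by a margin $\gamma$. We show that if every generation keeps its margin clear of bulk data, then $T$ generations multiply the one-generation error bound by only $e^{O(R/\gamma)}\log T$. No sample from the target is used after the first generation. The reason is a new dimension-free inequality: a sequence of large-margin halfspaces that moves in small steps can never travel more than $e^{32R/\gamma}$ step lengths from its starting point. We also show that both $e^{\Omega(R/\gamma)}$ and $\log T$ occur.

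## 1 INTRODUCTION

Quality filters for language model training are classifiers fit to a small *seed* set of good documents and then applied to a large crawl (Brown et al., 2020; Li et al., 2024). The output of a filter is an obvious source of seeds for its successor. When this is repeated, each filter imitates the previous one, and the data that originally defined quality is no longer consulted.

For generative models, such a loop causes *model collapse* (Shumailov et al., 2024). If a Gaussian mean is refit $T$ times from $N$ self-generated samples, it wanders a distance of order $\sqrt{T/N}$. The usual remedy is to keep real data in the loop (Bertrand et al., 2024; Gerstgrasser et al., 2024). A filter only selects real documents, but that alone does not protect it. On uniform data, the shortest interval containing $N$ seeds loses a $\Theta(1/N)$ fraction of its length in every generation.

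Anonymous (2027) recently analyzed a single round of filtering under a margin assumption and proved a dimension-free total variation guarantee. There, the margin serves as a substitute for the dimension. It also restricts how a filter can move, because a boundary in an empty region cannot slide through the data as the endpoint of an interval does. This suggests a question: *if each filter is trained only on the output of the previous one, does a margin stop the errors from accumulating?*

### 1.1 Our results

**Model for iterated filtering.** Following Anonymous (2027), the bulk distribution is $\mathsf B=p\,\mathsf S+(1-p)\,\mathsf O$, where $\mathsf S$ is the target. Features have norm at most $R$. A hyperplane separates $\mathsf S$ from $\mathsf O$ with margin $\gamma$, apart from an $\varepsilon$ fraction of each. We fix a *crawl* of $N_{\mathsf B}$ samples from $\mathsf B$.

The first filter $f_1$ is trained on the crawl and $N_{\mathsf S}$ seeds from $\mathsf S$. For $t\ge2$, the filter $f_t$ is trained on the crawl and $N_{\mathsf S}$ seeds drawn from the crawl points that $f_{t-1}$ accepts. Nothing else passes between generations. Every generation uses the same rule: among halfspaces that accept the seeds and keep the crawl out of their margin, up to set tolerances, it picks one that accepts the fewest crawl points. Write $\mathsf B^f$ for $\mathsf B$ conditioned on passing $f$.

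**Theorem 1** (Theorem 7, informal)**.** *With probability at least $1-\delta$, for all $t\le T$,*
$$d_{\rm tv}(\mathsf B^{f_t},\mathsf S)\le e^{O(R/\gamma)}\left(\frac{\varepsilon}{p}+\frac{\log(N_{\mathsf S}T/\delta)}{N_{\mathsf S}}+\frac{\log (N_{\mathsf B}/\delta)}{pN_{\mathsf B}}\right).$$

To read the bound, take $R/\gamma$ constant, $\varepsilon=0$ and a large crawl. The Gaussian mean and the interval both reach constant error within $O(N_{\mathsf S})$ generations. The filter keeps its one-round rate $\tilde O(1/N_{\mathsf S})$ for polynomially many generations, and it stays accurate for $e^{\Omega(N_{\mathsf S})}$ generations.

The filters need not converge, and there is no contraction toward $\mathsf S$. The theorem rests on the following geometric fact, which is our main technical result.

**Theorem 2.** *Let $\mu$ be a distribution on the ball of radius $R$ in $\mathbb R^d$, and let $0<\gamma\le R$. Let $w_0,\dots,w_T$ have norm at most $1$, and put $f_t(x)=\mathbf 1[\langle w_t,x\rangle\ge0]$. Suppose that for all $t$,*
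$$\mu\big(|\langle w_t,x\rangle|<\gamma\big)\le\eta\qquad\text{and}\qquad\mu(f_{t-1}\ne f_t)\le\eta .$$
*Then $\mu(f_0\ne f_T)\le e^{32R/\gamma}\,\eta$, whatever the values of $T$ and $d$.*

The triangle inequality would give $T\eta$. Theorem 2 applies however the filters were trained, and both of its hypotheses can be checked on unlabeled data.

A first attempt at a proof is bisection. Take the points that switch from rejected to accepted, find a time at which about half of them are accepted, and recurse on both halves. This builds a mistake tree (Littlestone, 1988), whose depth is at most $R^2/\gamma^2$ by the perceptron bound. It leads to a factor $e^{O(R^2/\gamma^2)}$. With the margin scaled to $1$, this exponent is the *product* of the squared norms of the points and of the weight vectors. Our proof pays for the two norms separately, so that they *add*. Rescaling then balances them and gives the exponent $R/\gamma$. (See Section 4.)

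**Lower bounds.** The order of the exponent in Theorem 2 is optimal. The amplification also occurs in the filtering process itself, together with the factor $\log T$.

**Theorem 3.** *Let $\gamma\le1/6$ and $2\le T\le e^{N_{\mathsf S}/20}$. There are $\mathsf S,\mathsf O$ with $R=1$, $p=1/2$, margin $\gamma$ and no overlap such that, for all sufficiently large $N_{\mathsf B}$, with probability at least $1-4T^{-0.15}$,*
$$d_{\rm tv}(\mathsf B^{f_T},\mathsf S)\ge\min\left\{\frac1{60},\ \min\{2^{1/(6\gamma)},T^{1/10}\}\cdot\frac{\log T}{12N_{\mathsf S}}\right\}.$$
*This holds for our program (1) and for the program (2) of Anonymous (2027), however ties are broken.*

Thus one round needs about $R^2/\gamma^2$ seeds, while our rule needs $e^{\Theta(R/\gamma)}$ seeds to remain accurate for $T=N_{\mathsf S}^{10}$ rounds.

### 1.2 Related work

Minimizing the accepted mass subject to accepting the positive examples goes back to Liu et al. (2002). Anonymous (2027) gave the margin version and a nearly matching lower bound, both for one round. Our rule adds the requirement that unlabeled points avoid the margin, which comes from transductive SVMs (Joachims, 1999).

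The theory of recursive training concerns generative and regression models. Dohmatob et al. (2024) show that regression error grows linearly with the number of generations. Bertrand et al. (2024) and Gerstgrasser et al. (2024) obtain stability by retaining real data, and Turgeman & Tirer (2026) allow its share to vanish slowly. Bakshi & Chakraborty (2026) and Qiao et al. (2026) study selection applied to the output of a generator.

Our results differ in three respects.

1. The object being retrained is the filter itself.
2. No target data is retained, and the error still grows only logarithmically in $T$.
3. Stability comes from the geometry of the class, so it holds even when each generation chooses adversarially among the optimal filters.

**Comparison with threshold and mistake bounds.** Forster et al. (2003) showed that the best margin for $n$ nested sets is $(\pi/2+o(1))/\log n$. This proves Theorem 2, up to the constant, when the filters are nested and their margins are empty, because there are then only $e^{O(R/\gamma)}$ distinct filters. Without nesting, the number of distinct filters is unbounded. The bisection argument above is the one behind stable regularity (Malliaris & Shelah, 2014). It gives the best general bound that we know how to derive from earlier work. Mistake trees of depth about $R^2/\gamma^2$ exist, so bounding their depth cannot give Theorem 2.

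**Related models.** Kumar et al. (2020) and Wang et al. (2022) analyze repeated self-training and obtain bounds that are exponential and linear in $T$, respectively. Their input distribution moves over time, whereas ours is fixed.

## 2 PRELIMINARIES

Logarithms are natural unless marked. For a distribution $\mathsf D$, we write $\mathsf D(\cdot)$ for the probability of an event when $x\sim\mathsf D$, and $\mathsf D^f$ for $\mathsf D$ conditioned on $f(x)=1$. Each draw from $\mathsf B$ has a hidden label $y$, equal to $1$ if it comes from $\mathsf S$ and $-1$ otherwise. The empirical distribution of the crawl is $\widehat{\mathsf B}$. The following conditions are those of Anonymous (2027).

**Assumption 1** (Bounded features)**.** *$\mathsf B$ is supported on the ball of radius $R$ in $\mathbb R^d$.*

**Definition 1** (Overlap parameters)**.** *The instance has margin $\gamma\in(0,R]$ and overlaps $\varepsilon_{\mathsf S},\varepsilon_{\mathsf O}$ if some $v$ with $\|v\|\le1$ satisfies $\mathsf S(\langle v,x\rangle\le\gamma)\le\varepsilon_{\mathsf S}$ and $\mathsf O(\langle v,x\rangle\ge-\gamma)\le\varepsilon_{\mathsf O}$.*

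We use two results from that paper.

**Lemma 4** (Anonymous, 2027, Lemma 3)**.** *Every filter $f$ satisfies $d_{\rm tv}(\mathsf B^f,\mathsf S)\le2\,\mathsf S(f=0)+\frac2p\,\mathsf O(f=1)$.*

**Lemma 5** (Margin bounds)**.** *There is an absolute constant $C_0\ge2$ with the following property. Let $\mathsf D$ be supported on the ball of radius $R$, and let $\widehat{\mathsf D}$ be the empirical distribution of $n$ independent samples. Fix $|a|\le R$ and $0<\theta\le R$, and put $r=C_0\big(R^2\theta^{-2}\log(en)+\log(1/\delta)\big)/n$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\|w\|\le1$:*

*(a) $\mathsf D(\langle w,x\rangle\le a)\le2\,\widehat{\mathsf D}(\langle w,x\rangle\le a+\theta)+r$;*

*(b) $\widehat{\mathsf D}(\langle w,x\rangle\le a-\theta)\le2\,\mathsf D(\langle w,x\rangle\le a)+r$.*

The case $a=0$ is Theorem 4 of Anonymous (2027), a PAC-Bayes bound in the style of McAllester (2003). For general $a$, apply that case to the points $(x,R)$ and the vectors $(w,-a/R)/\sqrt2$, with margin $\theta/\sqrt2$. We always take $\theta=\gamma/4$ and write $r(n,\delta)$ for the resulting $r$.

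We also use a standard consequence of Bernstein's inequality. An event of probability at most $q$ has empirical frequency at most $2q+2\log(1/\delta)/n$ in $n$ samples, with probability at least $1-\delta$.

## 3 ITERATED FILTERING ALGORITHM

This section derives Theorem 1 from Theorem 2.

**Algorithm.** Fix tolerances $\tau_{\mathsf S},\tau_{\mathsf B}$. If $\varepsilon_{\mathsf S}=\varepsilon_{\mathsf O}=0$, both are zero. Otherwise,
$$\tau_{\mathsf S}=2\varepsilon_{\mathsf S}+\frac{2\log(1/\delta)}{N_{\mathsf S}},\qquad\tau_{\mathsf B}=2(p\varepsilon_{\mathsf S}+\varepsilon_{\mathsf O})+\frac{2\log(1/\delta)}{N_{\mathsf B}}.$$
Generation $t$ draws $N_{\mathsf S}$ independent seeds from $\mathsf D_t$, where $\mathsf D_1=\mathsf S$ and $\mathsf D_t=\widehat{\mathsf B}^{f_{t-1}}$ for $t\ge2$. With $\widehat{\mathsf D}_t$ denoting their empirical distribution, it takes any solution
$$w_t\in\operatorname*{argmin}_{\|w\|\le1}\ \widehat{\mathsf B}(\langle w,x\rangle\ge0)\quad\text{subject to}\quad\widehat{\mathsf D}_t(\langle w,x\rangle<0)\le\tau_{\mathsf S},\quad\widehat{\mathsf B}(|\langle w,x\rangle|\le\gamma)\le\tau_{\mathsf B},\tag{1}$$
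and sets $f_t(x)=\mathbf 1[\langle w_t,x\rangle\ge0]$. If the program is infeasible, then $f_t\equiv1$. If $f_{t-1}$ accepts no crawl point, then $w_t=w_{t-1}$.

For comparison, the zero-overlap program of Anonymous (2027) is
$$w_t\in\operatorname*{argmin}_{\|w\|\le1}\ \widehat{\mathsf B}(\langle w,x\rangle\ge-\gamma)\quad\text{subject to}\quad\langle w,x\rangle>\gamma\ \text{ for every seed }x,\tag{2}$$
with the same conventions. Program (1) has a property that (2) lacks: its solution is always feasible for the next generation. Section 5.1 shows why this matters.

**One generation.** Put $w_0=v$, and define
$$\alpha=2\tau_{\mathsf S}+r(N_{\mathsf S},\delta/T),\qquad\beta=\tau_{\mathsf B}+r(N_{\mathsf B},\delta),\qquad\eta=4(p\alpha+\beta).$$

**Lemma 6.** *With probability at least $1-5\delta$, we have $\widehat{\mathsf B}(y\langle v,x\rangle\le\gamma)\le\tau_{\mathsf B}$, and for all $1\le t\le T$,*
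$$\widehat{\mathsf B}(|\langle w_t,x\rangle|\le\gamma)\le\tau_{\mathsf B}\qquad\text{and}\qquad\widehat{\mathsf B}(f_{t-1}\ne f_t)\le\eta.$$

A new filter drops few points because it accepts its seeds. It gains no more points than it drops, because its predecessor is feasible. The proof is in Appendix A.

**Theorem 7.** *Let $p\le1/2$. With probability at least $1-6\delta$, every $t\le T$ satisfies $d_{\rm tv}(\mathsf B^{f_t},\mathsf S)\le80\,e^{32R/\gamma}(\alpha+\beta/p)$. This bound is*
$$O\!\left(e^{32R/\gamma}\left(\varepsilon_{\mathsf S}+\frac{\varepsilon_{\mathsf O}}p+\frac{\frac{R^2}{\gamma^2}\log(eN_{\mathsf S})+\log\frac T\delta}{N_{\mathsf S}}+\frac{\frac{R^2}{\gamma^2}\log(eN_{\mathsf B})+\log\frac1\delta}{pN_{\mathsf B}}\right)\right).$$

*Proof.* Write $A=e^{32R/\gamma}$. On the event of Lemma 6, Theorem 2 with $\mu=\widehat{\mathsf B}$ gives $\widehat{\mathsf B}(f_t\ne f_0)\le A\eta$ for all $t\le T$. A crawl point with $y\langle w_t,x\rangle\le\gamma/4$ must satisfy at least one of $|\langle w_t,x\rangle|\le\gamma$, $\ y\langle v,x\rangle\le\gamma$, and $f_t(x)\ne f_0(x)$. Hence
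$$\widehat{\mathsf B}(y\langle w_t,x\rangle\le\gamma/4)\le2\tau_{\mathsf B}+A\eta\le2A\eta.$$
Apply Lemma 5(a) to the random vector $yx$, with $a=0$. Outside one more event of probability $\delta$, for all $t\le T$,
$$p\,\mathsf S(f_t=0)+(1-p)\,\mathsf O(f_t=1)\le4A\eta+\beta\le5A\eta.$$
Since $p\le1/2$, Lemma 4 gives $d_{\rm tv}(\mathsf B^{f_t},\mathsf S)\le20A\eta/p$. □

## 4 CHAINS OF LARGE-MARGIN FILTERS

We now prove Theorem 2. We first replace $\mu$ by a set function under which every set looks concentrated. This step pays for the norm of the points, once. We then induct on the norm of the weight vectors alone.

**Paying for the points.** All sets below are Borel.

**Definition 2.** *A* concentrated capacity *is a monotone, subadditive set function $\mathrm{cap}$ on $\mathbb R^d$, with values in $[0,\infty)$ and $\mathrm{cap}(\emptyset)=0$, that has the following property. Every $F$ with $\mathrm{cap}(F)>0$ has a* witness*, meaning a probability measure $\nu$ with*
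$$\nu(F)=1,\qquad\mathrm{Cov}(\nu)\preceq I,\qquad\nu(E)\le\frac{\mathrm{cap}(E)}{\mathrm{cap}(F)}\ \text{ for all }E.$$

For any set $G$, the restriction $\mathrm{cap}_G(E)=\mathrm{cap}(E\cap G)$ is again a concentrated capacity. Indeed, a witness for $F\cap G$ under $\mathrm{cap}$ is a witness for $F$ under $\mathrm{cap}_G$.

We construct such a capacity from exponential tilts. Controlling a covariance by tilting is a familiar device in convex geometry and mean-field approximation (Klartag, 2006; Eldan, 2020).

**Lemma 8.** *If $\mu$ is a distribution on the ball of radius $s$, then there is a concentrated capacity with $\mu(F)\le\mathrm{cap}(F)\le e^{s^2/2}\mu(F)$ for all $F$.*

*Proof.* Define
$$\mathrm{cap}(F)=\sup_{z\in\mathbb R^d}\int_Fe^{\langle z,x\rangle-\|z\|^2/2}\,d\mu(x).$$
A supremum of measures is monotone and subadditive. Taking $z=0$ gives the lower bound, and $\langle z,x\rangle-\|z\|^2/2\le\|x\|^2/2$ gives the upper bound.

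Suppose $\mu(F)>0$. The function $\psi(z)=\log\int_Fe^{\langle z,x\rangle}d\mu-\|z\|^2/2$ is smooth and tends to $-\infty$ as $\|z\|\to\infty$, so it has a maximizer $z^*$. Put
$$\nu(E)=\frac1{\mathrm{cap}(F)}\int_{E\cap F}e^{\langle z^*,x\rangle-\|z^*\|^2/2}\,d\mu(x).$$
Then $\nu(F)=1$ and $\nu(E)\le\mathrm{cap}(E)/\mathrm{cap}(F)$. Finally, $\mathrm{Cov}(\nu)-I=\nabla^2\psi(z^*)\preceq0$, because $z^*$ is a maximizer. □

**Paying for the weight vectors.** The *slope* of an affine function $g(x)=\langle w,x\rangle+b$ is $w$. Its *sign* at $x$ is $\mathbf 1[g(x)\ge0]$. Let $\mathrm{band}(g)=\{x:|g(x)|<1\}$, and let $\mathrm{dis}(g,g')$ be the set on which the signs of $g$ and $g'$ differ. By subadditivity, $\mathrm{cap}(\mathrm{dis}(\cdot,\cdot))$ satisfies the triangle inequality.

**Definition 3.** *Affine functions $g_0,\dots,g_T$ form an $\eta$-*chain *for $\mathrm{cap}$ if $\mathrm{cap}(\mathrm{band}(g_t))\le\eta$ and $\mathrm{cap}(\mathrm{dis}(g_{t-1},g_t))\le\eta$ for all $t$. Let $K(L)\in[1,\infty]$ be the least number such that*
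$$\mathrm{cap}(\mathrm{dis}(g_0,g_T))\le K(L)\,\eta$$
*for every concentrated capacity in any dimension, every $\eta>0$, and every $\eta$-chain whose slopes have squared norm at most $L$.*

The function $K$ is nondecreasing. We will show that $K(L)\le e^{222L}$ for $L\ge1/8$.

**Lemma 9.** $K(1/4)\le8$.

*Proof.* Suppose that $F=\mathrm{dis}(g_0,g_T)$ has capacity greater than $8\eta$, and let $\nu$ be its witness. Every band, and every disagreement set of consecutive functions, then has $\nu$-mass at most $1/8$.

Put $\sigma_t=\mathbf 1[\mathbb E_\nu g_t\ge0]$. If the sign of $g_t$ at $x$ differs from $\sigma_t$, then $x\in\mathrm{band}(g_t)$ or $|g_t(x)-\mathbb E_\nu g_t|\ge1$. Since $\mathrm{Var}_\nu(g_t)\le1/4$, such points have $\nu$-mass at most $1/8+1/4=3/8$.

If $\sigma_{t-1}\ne\sigma_t$, then $\nu(\mathrm{dis}(g_{t-1},g_t))\ge1/4$, which is impossible. So $\sigma_0=\sigma_T$. This gives $\nu(F)\le3/4$, a contradiction. □

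For the next two lemmas, fix $L\ge1/4$ and an integer $m\ge2$. Put
$$L'=\frac L2\Big(1-\frac1m\Big)^{-2},\qquad K'=K(L'),$$
and assume $K'<\infty$. The first lemma handles slopes that lie in a small ball with an arbitrary center.

**Lemma 10.** *Let $g_0,\dots,g_T$ be an $\eta$-chain for a concentrated capacity, with slopes $w_t$. Suppose some $u$ satisfies $\|u\|^2\le L$ and $\|w_t-u\|^2\le L/2$ for all $t$. Then $\mathrm{cap}(\mathrm{dis}(g_0,g_T))\le20m\sqrt L\,K'\eta$.*

*Proof.* Let $F=\mathrm{dis}(g_0,g_T)$. We may assume $\mathrm{cap}(F)>0$; let $\nu$ be a witness. Since $\mathrm{Var}_\nu\langle u,x\rangle\le L$, the value $\langle u,x\rangle$ lies in an interval of length $4\sqrt L$ with $\nu$-probability at least $3/4$. Cover this interval by $\lceil2m\sqrt L\rceil\le3m\sqrt L$ intervals of length $2/m$. One of the corresponding slabs $G=\{x:|\langle u,x\rangle-c|\le1/m\}$ has $\nu(F\cap G)=\nu(G)\ge1/(4m\sqrt L)$. Therefore
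$$\mathrm{cap}(F)\le4m\sqrt L\ \mathrm{cap}_G(F).$$

Define
$$g_t'(x)=\frac{g_t(x)-\langle u,x\rangle+c}{1-1/m}.$$
Its slope has squared norm at most $L'$. On $G\setminus\mathrm{band}(g_t)$, it has the sign of $g_t$ and absolute value at least $1$. Hence $g'_0,\dots,g_T'$ is a $3\eta$-chain for $\mathrm{cap}_G$, and
$$\mathrm{cap}_G(F)\le2\eta+\mathrm{cap}_G(\mathrm{dis}(g_0',g_T'))\le2\eta+3K'\eta\le5K'\eta.\qquad\square$$

The second lemma uses the induction hypothesis twice, once inside short pieces of the chain and once across the pieces.

**Lemma 11.** $K(L)\le300\,m^2\sqrt L\,(K')^2$.

*Proof.* Take an $\eta$-chain with $\|w_t\|^2\le L$, and put $\rho=20m\sqrt L\,K'\eta\ge\eta$. Abbreviate $\Delta(g,g')=\mathrm{cap}(\mathrm{dis}(g,g'))$.

*Cutting the chain.* Let $t_0=0$, and let $t_{i+1}$ be the first $t>t_i$ with $\Delta(g_{t_i},g_t)>\rho$. Stop at $t_n$ when there is no such $t$. Then $\Delta(g_{t_n},g_T)\le\rho$, so we are done if $n=0$. For $i<n$, let $I_i=\{t_i,\dots,t_{i+1}\}$. Every $t\in I_i$ satisfies
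$$\Delta(g_{t_i},g_t)\le\rho+\eta\le2\rho.$$

*Each piece has a short average slope.* Let $u$ be the point of least norm in the convex hull of $\{w_t:t\in I_i\}$. For $t\in I_i$ we have $\langle w_t-u,u\rangle\ge0$, and so $\|w_t-u\|^2\le L-\|u\|^2$. If $\|u\|^2\ge L/2$, then Lemma 10 applied to this piece gives $\Delta(g_{t_i},g_{t_{i+1}})\le\rho$, contrary to the choice of $t_{i+1}$. Thus $\|u\|^2<L/2$.

We sparsify $u$ by Maurey's sampling argument (Pisier, 1981). Draw $m$ indices independently from a distribution on $I_i$ under which $w_t$ has mean $u$. The average of their slopes has expected squared norm at most
$$\|u\|^2+\frac Lm\le\frac L2\Big(1+\frac2m\Big)\le L'.$$
Fix a draw for which the squared norm is at most $L'$, and let $\bar g_i$ be the average of the $m$ chosen functions.

Let $E_i$ be the union of $\mathrm{band}(g_t)\cup\mathrm{dis}(g_{t_i},g_t)$ over the chosen indices. Then $\mathrm{cap}(E_i)\le3m\rho$. Outside $E_i$, every chosen function has the sign of $g_{t_i}$ and absolute value at least $1$, so the same is true of $\bar g_i$.

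*The averages form a chain.* We have $\mathrm{cap}(\mathrm{band}(\bar g_i))\le3m\rho$ and $\Delta(\bar g_{i-1},\bar g_i)\le6m\rho+2\rho\le7m\rho$. So $\bar g_0,\dots,\bar g_{n-1}$ is a $7m\rho$-chain whose slopes have squared norm at most $L'$. This gives $\Delta(\bar g_0,\bar g_{n-1})\le7mK'\rho$. Passing through $g_0,\bar g_0,\bar g_{n-1},g_{t_{n-1}},g_{t_n},g_T$, we obtain
$$\Delta(g_0,g_T)\le3m\rho+7mK'\rho+3m\rho+2\rho+\rho\le15mK'\rho.\qquad\square$$

*Proof of Theorem 2.* Put $L_0=1/4$. For $j\ge1$, put $m_j=2^{j+2}$ and $L_j=2(1-1/m_j)^2L_{j-1}$. The sequence $L_j$ increases. Since $\prod_j(1-1/m_j)^2\ge1-2\sum_j1/m_j=1/2$, we have $2^{j-3}\le L_j\le2^{j-2}$.

Let $k_j=\log_2K(L_j)$. Lemmas 9 and 11 give $k_0\le3$ and $k_j\le2k_{j-1}+12+\frac52j$. Therefore
$$2^{-j}k_j\le3+\sum_{i\ge1}2^{-i}\big(12+\tfrac52i\big)=20.$$
For $L\ge1/8$, take the least $j\ge0$ with $2^{j-3}\ge L$. Then $2^j\le16L$, so
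$$K(L)\le2^{320L}\le e^{222L}.$$

The case $\eta=0$ of the theorem is trivial, so let $\eta>0$. Rescale the points to lie in the ball of radius $s$, where $s^2=8R/\gamma$. In the new coordinates, the functions $g_t=\langle w_t,x\rangle/\gamma$ have slopes of squared norm at most
$$L=\frac{R^2}{s^2\gamma^2}=\frac{R}{8\gamma}\ge\frac18.$$
They form an $e^{s^2/2}\eta$-chain for the capacity of Lemma 8. Hence
$$\mu(f_0\ne f_T)\le\mathrm{cap}(\mathrm{dis}(g_0,g_T))\le e^{222L+s^2/2}\,\eta\le e^{32R/\gamma}\eta.\qquad\square$$

For continuous motion, the second hypothesis of Theorem 2 is automatic. This gives a dimension-free barrier between different low-density separators.

**Corollary 12.** *Let $\mu,R,\gamma$ be as in Theorem 2. Let $(w_s)_{s\in[0,1]}$ be a continuous path in the unit ball whose endpoint filters disagree on $\mu$-mass $q$. Then $\sup_s\mu(|\langle w_s,x\rangle|<\gamma)\ge e^{-32R/\gamma}q$.*

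*Proof.* Discretize the path into steps of length less than $\gamma/R$. A point whose sign changes during a step lies within the margin at its start. Apply Theorem 2 with $\eta$ equal to the supremum. □

## 5 LOWER BOUNDS ON ERROR

### 5.1 A warm-up

We first show that iterating program (2) can fail in the second generation, at constant margin and for every $N_{\mathsf S}\ge4$. This does not contradict its one-round guarantee.

Let $\gamma=1/10$ and $p=1/2$, and consider the points
$$s=(\gamma,1,0),\qquad a=(-2\gamma,1,0),\qquad o=(\gamma,-1,0),\qquad z=(0,0,-1).$$
Let $\mathsf S$ put mass $2/N_{\mathsf S}$ on $a$ and the rest on $s$. Let $\mathsf O$ put mass $1/N_{\mathsf S}$ on $o$ and the rest on $z$. The vector $(0,1,1)/\sqrt2$ separates them with no overlap. Take a crawl large enough that each frequency is within one percent of its expectation.

With constant probability, all seeds of the first generation equal $s$. Consider $w=(w_1,w_2,w_3)$ in the unit ball. If $\langle w,a\rangle<-\gamma$, then $w_2<2\gamma w_1-\gamma\le\gamma w_1$, and so $\langle w,o\rangle>0$. The objective of (2) must therefore count $a$ or $o$, and $o$ is lighter. The feasible vector $(0.9,0.05,0.3)$ counts only $s$ and $o$. It follows that every optimal filter accepts exactly $s$ and $o$.

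With constant probability, the next seed set contains both points. Since $\|s+o\|=2\gamma$, program (2) is then infeasible. So $f_2\equiv1$, and the error is $1/2$.

### 5.2 A long chain

For Theorem 3, we use the standard dyadic embedding of thresholds. Let $k=\lfloor1/(6\gamma)\rfloor$ and $1\le n\le2^k-1$. Use one coordinate for each dyadic subinterval of $\{1,\dots,2^k\}$ of length less than $2^k$, and one more coordinate with unit vector $e_0$.

Let $\xi_i$ be the indicator vector of the $k$ intervals that contain $i$. Let $\omega_j$ be the indicator vector of the at most $k$ intervals in the dyadic decomposition of $\{1,\dots,j\}$. Then $\langle\omega_j,\xi_i\rangle=\mathbf 1[i\le j]$. For $1\le i\le n$ and $0\le j\le n$, define
$$a_i=\frac{\xi_i}{2\sqrt k}-\frac{e_0}{3k},\qquad w^{(j)}=\frac35e_0+\frac{4\,\omega_j}{5\sqrt k}.$$
These vectors lie in the unit ball. The product $\langle w^{(j)},a_i\rangle$ equals $1/(5k)>\gamma$ when $i\le j$, and $-1/(5k)$ otherwise.

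Under the uniform distribution on $a_1,\dots,a_n$, the sequence $w^{(0)},\dots,w^{(n)}$ has empty margins and steps of mass $1/n$. Its endpoints disagree everywhere. So the factor in Theorem 2 must be $e^{\Omega(R/\gamma)}$.

To prove Theorem 3, we add target points that force every optimal filter to follow this chain. We choose the masses so that the last accepted $a_i$ is occasionally missing from the seeds. Appendix B gives the details.

## 6 CONCLUSION AND OPEN PROBLEMS

A margin prevents filtering errors from accumulating indefinitely, and the worst-case amplification is $e^{\Theta(R/\gamma)}$. We have not determined the best constant in the exponent. It lies between $\pi/2$, from the embedding of Forster et al. (2003), and $32$.

Theorem 7 reuses one crawl and solves a nonconvex program. Theorem 2 needs neither condition. The difficulty with fresh crawls or convex surrogates is that each generation may lose a little margin. It would be interesting to find an efficient rule that provably avoids this loss.

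Finally, Theorem 3 concerns programs (1) and (2), and it is not an information-theoretic bound. It does not cover generations that agree in advance on a well-separated list of filters and round to that list. We do not know how much coordination is needed to avoid the exponential factor when the crawl changes.

## A MISSING PROOFS FROM SECTION 3

*Proof of Lemma 6.* Each of the following five events has probability at least $1-\delta$.

1. $\widehat{\mathsf D}_1(\langle v,x\rangle\le\gamma)\le\tau_{\mathsf S}$.
2. $\widehat{\mathsf B}(y\langle v,x\rangle\le\gamma)\le\tau_{\mathsf B}$.
3. $\widehat{\mathsf B}(y=1)\le2p+2\log(1/\delta)/N_{\mathsf B}$.
4. In every generation $t\le T$ that draws seeds, every feasible $w$ has $\mathsf D_t(\langle w,x\rangle\le-\gamma/2)\le\alpha$.
5. Every $\|w\|\le1$ has $\widehat{\mathsf B}(y=1,\ \langle w,x\rangle\le-\gamma)\le2p\,\mathsf S(\langle w,x\rangle\le-\gamma/2)+r(N_{\mathsf B},\delta)$.

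Events 1–3 follow from Bernstein's inequality. With no overlap, the first two hold almost surely. For event 4, condition on the crawl and the earlier generations, and apply Lemma 5(a) with $a=-\gamma/2$ and failure probability $\delta/T$. For event 5, apply Lemma 5(b) to the random vector $\mathbf 1[y=1]\,x$, with $a=-\gamma/2$. Assume that all five events hold.

**Feasibility.** By events 1 and 2, $w_0=v$ is feasible in generation 1. Inductively, $w_{t-1}$ is feasible in generation $t\ge2$, since it accepts every seed and the constraint on the crawl is unchanged. So every $w_t$ satisfies that constraint. Moreover, $q_t=\widehat{\mathsf B}(f_t=1)$ is nonincreasing, and
$$q_0\le\widehat{\mathsf B}(y=1)+\tau_{\mathsf B}\le2p+\beta.$$

**Dropped points.** Let $\ell_t=\widehat{\mathsf B}(f_{t-1}=1,\ f_t=0)$. A point counted by $\ell_t$ either lies within the margin of $w_t$ or has $\langle w_t,x\rangle<-\gamma$. For $t\ge2$, event 4 gives
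$$\ell_t\le\tau_{\mathsf B}+q_{t-1}\min\{\alpha,1\}\le2p\alpha+2\beta.$$
This also holds when $q_{t-1}=0$, since then $\ell_t=0$.

For $t=1$, the points with $f_0=1$ and $y=-1$ have mass at most $\tau_{\mathsf B}$, by event 2. Events 4 and 5 then give
$$\ell_1\le2\tau_{\mathsf B}+2p\alpha+r(N_{\mathsf B},\delta)\le2p\alpha+2\beta.$$

**Gained points.** Since $q_t\le q_{t-1}$, the points with $f_{t-1}=0$ and $f_t=1$ have mass at most $\ell_t$. Thus $\widehat{\mathsf B}(f_{t-1}\ne f_t)\le2\ell_t\le\eta$. □

## B MISSING PROOFS FROM SECTION 5

*Proof of Theorem 3.* Use the construction of Section 5.2 with
$$n=\left\lfloor\min\Big\{2^k-1,\ T^{1/10},\ \frac{N_{\mathsf S}}{20\log T}\Big\}\right\rfloor\ge1,\qquad\lambda=\frac{2\log T}{3N_{\mathsf S}}.$$
Then $n\lambda\le1/30$.

**Lower bound distributions.** For $1\le i<n$, let
$$c_i=a_i-a_{i+1}+2\gamma e_0.$$
We have $\|c_i\|^2\le1/2+4\gamma^2\le1$, and $\langle w^{(j)},c_i\rangle\ge6\gamma/5$ for all $j$.

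Let $\mathsf S$ put mass $\lambda$ on each $a_i$, mass $2\lambda$ on each $c_i$, and the remaining mass, which is at least $0.9$, on $e_0$. Let $\mathsf O$ be the point mass at $-e_0$. Define
$$P_j=\{e_0,c_1,\dots,c_{n-1}\}\cup\{a_1,\dots,a_j\}.$$
The vector $w^{(j)}$ scores every atom of $P_j$ above $\gamma$ and every other atom below $-\gamma$. In particular, $v=w^{(n)}$ satisfies Definition 1 with no overlap.

For large $N_{\mathsf B}$, with probability at least $1-T^{-0.15}$, every atom has crawl frequency between $0.99$ and $1.01$ times its $\mathsf B$-mass. Fix such a crawl.

Say that the process is in *state $j$* if the current filter accepts exactly the atoms of $P_j$. It starts in state $n$. Since $\mathsf S(P_j)\ge29/30$, the seed distribution in state $j$ gives each atom of $P_j$ between $0.98$ and $1.06$ times its $\mathsf S$-mass.

**Transitions.** Call a seed set drawn in state $j$ *bad* if it misses $e_0$, misses some $c_i$, or misses both $a_i$ and $a_{i+1}$ for some $i<j$. Its probability of being bad is at most
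$$2n\,e^{-1.96\lambda N_{\mathsf S}}\le2T^{-1.2}.$$

Suppose the seed set is not bad. Let $\ell\le j$ be the largest index for which $a_\ell$ is a seed, with $\ell=0$ if there is none. We claim that the next state is $\ell$.

In either program, a feasible $w$ scores every seed above $\gamma$. For (1), this is because both tolerances are zero and every atom occurs in the crawl. If $i\le\ell$ and $a_i$ is not a seed, then $a_{i+1}$ and $c_i$ are seeds, and
$$\langle w,a_i\rangle=\langle w,a_{i+1}\rangle+\langle w,c_i\rangle-2\gamma\langle w,e_0\rangle>0.$$
So every feasible vector accepts $P_\ell$ and has objective value at least $\widehat{\mathsf B}(P_\ell)$. The feasible vector $w^{(\ell)}$ attains this value in both programs. Every atom has positive crawl frequency, so every optimizer rejects all atoms outside $P_\ell$. This proves the claim.

**Reaching state 0.** In a state $j\ge1$, the seeds miss $a_j$ with probability at least
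$$(1-1.06\lambda)^{N_{\mathsf S}}\ge e^{-1.1\lambda N_{\mathsf S}}\ge T^{-3/4},$$
where we used $\lambda\le1/30$. When this happens, either the seed set is bad or the state decreases. The state never increases before the first bad seed set. Hence the expected time until the process reaches state $0$ or draws a bad seed set is at most $nT^{3/4}\le T^{0.85}$. By Markov's inequality, this time exceeds $T$ with probability at most $T^{-0.15}$.

The first bad seed set occurs within $T$ generations with probability at most $2T^{-0.2}$. Including the event for the crawl, the process is therefore in state $0$ after generation $T$ with probability at least $1-4T^{-0.15}$.

In that state, $\mathsf B^{f_T}$ is $\mathsf S$ conditioned on $P_0$, so $d_{\rm tv}(\mathsf B^{f_T},\mathsf S)=n\lambda$. The stated bound follows from $2^k-1\ge2^{1/(6\gamma)}/4$ and $\lfloor M\rfloor\ge M/2$ for $M\ge1$. □
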